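# Stochastic Gradient Bandits are optimal for their failure probability

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

Baudry (2026) proved that stochastic gradient bandits (`SGB`) with $K$ arms and a small learning rate $\eta$ have regret asymptotic to $\frac{K-1}{K\eta}\log(T)$. This coefficient ignores the gaps and can lie below the Lai–Robbins constant. We ask whether it is nevertheless the best possible for an algorithm that fails as rarely as `SGB`. When the baseline is the empirical value of the policy, the answer is yes, instance by instance and up to an additive constant in the regret, under light-tail and support conditions. The optimum is essentially unique: any algorithm attaining it draws each arm as often as `SGB`, up to a difference bounded in expectation. The proof removes the $\sqrt{\log(T)}$ remainder from the post-convergence term at every learning rate, and determines the relevant failure probabilities up to constant factors.

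## Introduction

The regret coefficient of Baudry (2026, Lemma 3.1) contains neither a gap nor a divergence. It can be smaller than the bound of Lai and Robbins (1985), because a fixed learning rate gives polynomial regret on other instances. The usual notion of optimality therefore does not tell us whether `SGB` explores efficiently.

We say that an algorithm *fails* if it draws the best arm in at most half of the rounds. Our question is whether another algorithm can have smaller regret than `SGB` without failing more often. We obtain three results.

(1) *Optimality among all algorithms.* Suppose that an algorithm fails at most a constant times as often as `SGB` with the empirical value baseline. Then it saves at most a constant amount of regret, uniformly in the horizon (Theorem 2.1). This holds on a range of learning rates containing that of Baudry (2026). A version in probability holds at every learning rate.

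(2) *Uniqueness.* If the algorithm also matches the regret of `SGB` up to a constant, then on the same reward sequences their numbers of draws differ by $O(1)$ in expectation.

(3) *Estimates to constant order.* The post-convergence term equals $\frac{K-1}{K\eta}\log(T)+O(1)$ for every learning rate, with history-dependent rewards and baselines (Theorem 3.1). For the empirical value baseline, we bound the tail of the failure term with no loss in the exponent and no logarithmic factor (Theorem 4.1).

Baudry (2026) remarks that the coefficient is near optimal for identical gaps and the largest admissible learning rate. Lattimore (2026) makes a similar observation for the two-armed diffusion model. The closest lower bounds are those of Fan and Glynn (2021). They show that lighter regret tails force larger expected regret, and match this trade-off with modified UCB algorithms at the level of leading coefficients and tail exponents. Simchi-Levi et al. (2023) and Zhong et al. (2021) study related trade-offs. Our lower bound uses the same classical change of measure. The main work is to show that `SGB` meets it up to a constant, which gives an analogue of the optimality of the sequential probability ratio test (Wald and Wolfowitz, 1948).

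We use the regret decomposition of Baudry et al. (2025) and modify the subset potential of Jia and Ouyang (2026). Almost sure convergence at any learning rate is due to Mei et al. (2024). Chung et al. (2021) and Mei et al. (2022) showed that baselines affect more than the variance of policy gradients.

Our constants are not explicit and may be exponential in $K$. The optimality theorem also requires that each suboptimal arm can produce a reward above the best mean.

Section 1 sets up the problem and Section 2 proves the optimality theorem. Sections 3 and 4 supply its two main estimates. Section 5 shows that constant and running-average baselines do not share this optimality.

## 1 Regret and failure probability of discrete-time SGB

### 1.1 Algorithm, notation, and assumptions

Let $\mathcal F_t$ be the information available before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The algorithm draws $A_t$ from $\pi_t=\operatorname{softmax}(\theta_t)$ and receives $Y_t$, where $\mathbb E[Y_t\mid\mathcal F_t,A_t=i]=\mu_i$. Given an $\mathcal F_t$-measurable baseline $b_t$ and $X_t=Y_t-b_t$, it sets

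$$\theta_{t+1}=\theta_t+\xi_t,\qquad \xi_t=\eta X_t(e_{A_t}-\pi_t),\qquad \theta_1=0. \tag{1.1}$$

There are $K\ge2$ arms and a unique best arm, labelled 1 unless stated otherwise. The gaps are $\Delta_i=\mu_1-\mu_i$, with extreme values $\Delta_{\min}$ and $\Delta_{\max}$ over $i>1$. We write

$$r_t=1-\pi_{t,1},\quad \mu_t^\pi=\pi_t^\top\mu,\quad \Delta_t^\pi=\mu_1-\mu_t^\pi,\quad G=\sum_{t\ge1}r_t^2,\quad \ell_T=\frac{\log(T)}{K\eta}.$$

The regret $R_T=\mathbb E\sum_{t\le T}\Delta_t^\pi$ splits into a post-convergence term and a failure term:

$$R_T=P_T+B_T,\qquad P_T=\frac{\mathbb E[\theta_{T+1,1}]}{\eta},\qquad B_T=\mathbb E\sum_{t\le T}r_t\Delta_t^\pi. \tag{1.2}$$

The total failure regret $\sum_t r_t\Delta_t^\pi$ lies between $\Delta_{\min}G$ and $\Delta_{\max}G$.

Let $N_i(T)$ be the number of draws of arm $i$ in the first $T$ rounds. The *realized loss* on this arm is

$$L_i(T)=\sum_{t\le T}(\mu_1-Y_t)\mathbf 1\{A_t=i\},\qquad\text{so that}\qquad R_T=\sum_{i>1}\mathbb E[L_i(T)].$$

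**Moment assumption.** Throughout, there is a constant $M_0$ such that

$$\mathbb E[\exp(3\eta|X_t|)\mid\mathcal F_t,A_t=i]\le M_0\quad\text{for all }t,i. \tag{1.3}$$

Section 3 needs nothing more. The letters $c,C$ denote positive constants that may change between lines. They may depend on the instance, on $\eta$ and on auxiliary parameters, but never on time or on a competing algorithm.

**Independent rewards.** In Sections 2, 4 and 5, an instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of reward laws. The $n$th draw of arm $i$ returns $Y_{i,n}\sim\nu_i$, and these variables are independent. Fix a compact interval $J$. Let $\mathcal M$ be the set of instances with means in $J$, a unique best arm, and moment-generating functions finite on $\mathbb R$.

Let $\hat\mu_{t,j}$ be the average reward of arm $j$ before round $t$, projected onto $J$. Before the first draw it is a fixed point of $J$. The *empirical value baseline* is

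$$b_t=\sum_{j=1}^K\pi_{t,j}\hat\mu_{t,j}. \tag{1.4}$$

We write $\varepsilon_t=b_t-\mu_t^\pi$ for its error and put $Q=\sum_t\varepsilon_t^4$.

The *failure probability* $f_T(\nu)$ is the probability that the best arm of $\nu$ is drawn at most $T/2$ times in the first $T$ rounds. Its decay will be described by

$$\chi(u)=\int \exp\big(-u(y-\mu_1+\Delta_{\min})\big)\,\nu_1(\mathrm dy),\qquad \lambda(\nu)=\sup\{u\ge0:\chi(u)\le1\},\qquad \kappa(\nu)=\frac{\lambda(\nu)}{K\eta}.$$

The function $\chi$ is strictly convex, with $\chi(0)=1$ and $\chi'(0)=-\Delta_{\min}$. Thus $\lambda(\nu)\in(0,\infty]$ and $\chi<1$ on $(0,\lambda(\nu))$. When $\lambda(\nu)$ is finite, it is the Cramér–Lundberg root of $\chi=1$. It equals $2\Delta_{\min}$ for unit-variance Gaussian rewards. For rewards in $[0,1]$, it is at least $8\Delta_{\min}$ by Hoeffding's lemma.

**Conjugate instances.** Let $i>1$ and suppose that $\nu_i((\mu_1,\infty))>0$. By convexity, there is a unique $\lambda_i>0$ for which

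$$\exp(\lambda_i(y-\mu_1))\,\nu_i(\mathrm dy) \tag{1.5}$$

is a probability measure, and its mean exceeds $\mu_1$. The *conjugate* $\nu^i$ is obtained from $\nu$ by giving arm $i$ this law. In $\nu^i$, arm $i$ is best and arm 1 is second best, so $\lambda(\nu^i)=\lambda_i$.

For Bernoulli arms with means in $(0,1)$ and $J=[0,1]$, all conjugates exist and belong to $\mathcal M$. For a Gaussian arm, conjugation moves the mean from $\mu_1-\Delta_i$ to $\mu_1+\Delta_i$.

**Elementary estimates.** The logits sum to zero, so $\pi_{t,i}\le\exp(\theta_{t,i})/K$. With $\mathsf C_t=\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top$,

$$\mathbb E_t[\xi_t]=\eta\mathsf C_t\mu,\qquad v^\top\mathsf C_tv'=\sum_{j<k}\pi_{t,j}\pi_{t,k}(v_j-v_k)(v'_j-v'_k). \tag{1.6}$$

For $\mathcal F_t$-measurable $v$, conditioning on $A_t$ gives

$$\mathbb E_t\big[(v^\top\xi_t)^2\exp(q|X_t|)\big]\le C_q\,v^\top\mathsf C_tv. \tag{1.7}$$

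This holds for $q<3\eta$, and for every $q$ when $\nu\in\mathcal M$ and the baseline is bounded. By *Taylor's bound* we mean $\exp(x)\le1+x+\frac{x^2}{2}\exp(|x|)$.

Finally, let $U_t,\alpha_t,\beta_t\ge0$ be adapted, with $U_1$ deterministic and $\mathbb E_t[U_{t+1}]\le U_t-\alpha_t+\beta_t$. Summation and Fatou's lemma give, for every stopping time $\sigma\le\infty$,

$$\mathbb E[U_\sigma\mathbf 1\{\sigma<\infty\}]+\mathbb E\sum_{t<\sigma}\alpha_t\le U_1+\mathbb E\sum_{t<\sigma}\beta_t. \tag{1.8}$$

### 1.2 The bounds of Baudry

The following statement summarizes Baudry (2026, Theorem 2.1 and Lemma 3.1).

**Theorem 1.1** (Baudry)**.** *Assume that $\mathbb E[X_t^2\exp(\eta K|X_t|)\mid\mathcal F_t,A_t=i]\le\Gamma$ for all $t,i$, and that $\eta K\Gamma<2\Delta_{\min}$. Then $\sup_TB_T<\infty$,*

$$\frac{R_T}{\log(T)}\to\frac{K-1}{K\eta},\qquad\text{and}\qquad P_T\le\frac{K-1}{K\eta}\log(T)+O\big(\sqrt{\log(T)}\big).$$

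For $K\ge3$, this moment assumption implies (1.3). For $\nu\in\mathcal M$, Taylor's bound applied to $\exp(-K\eta X_1)$ gives $\chi(K\eta)\le\exp(-K\eta\Delta_{\min}+K^2\eta^2\Gamma/2)<1$. The assumptions of Theorem 1.1 therefore imply the condition $K\eta<\lambda(\nu)$ used below.

## 2 Optimality result and detailed analysis

A superscript $\mathcal A$ refers to an arbitrary bandit algorithm, which may be randomized and may know the horizon. In this section, quantities without a superscript refer to `SGB` with the baseline (1.4).

**Theorem 2.1** (Optimality and uniqueness)**.** *Fix $\eta>0$ and an instance $\nu\in\mathcal M$ whose conjugates $\nu^2,\dots,\nu^K$ exist and belong to $\mathcal M$. There are constants $c,C$ such that the following statements hold for every $T\ge1$ and every algorithm $\mathcal A$, where*

$$\gamma_i=\frac{f_T^{\mathcal A}(\nu^i)}{f_T(\nu^i)},\qquad i>1.$$

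*(a) Under $\nu$, the sequence $(L_i(T)-\ell_T)_{T\ge1}$ is tight, and*

$$c\,T^{-\lambda_i/(K\eta)}\le f_T(\nu^i)\le C\,T^{-\lambda_i/(K\eta)}. \tag{2.1}$$

*For every real $x$,*

$$\mathbb P_\nu\big(L_i^{\mathcal A}(T)\le\ell_T-x\big)\le C\gamma_i\exp(-\lambda_ix)+f_T^{\mathcal A}(\nu). \tag{2.2}$$

*(b) If $K\eta<\lambda(\nu)$, then $\big|R_T(\nu)-\frac{K-1}{K\eta}\log(T)\big|\le C$ and*

$$R_T^{\mathcal A}(\nu)\ge R_T(\nu)-\sum_{i>1}\frac{\log^+(\gamma_i)}{\lambda_i}-C. \tag{2.3}$$

*(c) If $K\eta<\lambda(\nu)$ and both algorithms are run on the same rewards $(Y_{i,n})$, then*

$$\sum_{i=1}^K\mathbb E_\nu\big|N_i^{\mathcal A}(T)-N_i(T)\big|\le C\Big(1+\big(R_T^{\mathcal A}(\nu)-R_T(\nu)\big)^++\sum_{i>1}\log^+(\gamma_i)\Big). \tag{2.4}$$

**Short discussion of the result.** By (2.3), saving an amount $x$ of regret on $\nu$ multiplies the failure probability on some conjugate by a factor exponential in $x$, once $x$ exceeds a constant. This holds even if $\mathcal A$ is designed for the single horizon $T$ and the $K$ instances $\nu,\nu^2,\dots,\nu^K$. In contrast, `SGB` knows only $\eta$ and $J$. Part (a) makes the same comparison in probability, without restricting the learning rate.

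There is also a consequence involving expected regret alone.

**Corollary 2.2** (Known lower bound on the gap)**.** *Let $\delta>0$ and let $J$ have length greater than $2\delta$. Let $\mathcal M_\delta$ be the set of unit-variance Gaussian instances with means in $J$ and $\Delta_{\min}>\delta$. Then*

$$\inf_{\mathcal A}\sup_{\nu\in\mathcal M_\delta}\limsup_{T\to\infty}\frac{R_T^{\mathcal A}(\nu)}{\log(T)}=\frac{K-1}{2\delta}.$$

*With $\eta=2\delta/K$,* `SGB` *has regret $\frac{K-1}{2\delta}\log(T)+O(1)$ on every instance of $\mathcal M_\delta$.*

For two arms with an exactly known gap, this constant was found by Garivier et al. (2016, Theorems 6 and 7). They attain it with a dedicated algorithm that uses the horizon.

**The logit as a test statistic.** The idea behind the theorem is that the log-likelihood ratio of $\nu$ against $\nu^i$ is exactly $\lambda_iL_i(T)$. With a baseline close to $\mu_1$, the logit $\theta_{T+1,i}$ is close to $-\eta L_i(T)$. The softmax policy keeps this logit near $-\frac1K\log(T)$. Thus `SGB` samples arm $i$ until the log-likelihood ratio reaches about $\lambda_i\ell_T$, as Wald's test would. The unknown factor $\lambda_i$ multiplies both the statistic and the threshold, so the algorithm does not need to know it.

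*Proof of Theorem 2.1.* We first state what is needed about `SGB`, then compare it with $\mathcal A$.

**1. Estimates for SGB.** The next lemma is proved in Section 2.1.

**Lemma 2.3** (Failure probability and realized loss)**.** *Let $\nu\in\mathcal M$ and $\eta>0$. Put $\kappa=\kappa(\nu)$ if this is finite, and let $\kappa>0$ be arbitrary otherwise. For all $T\ge1$, $x\ge1$ and $i>1$,*

$$f_T(\nu)\le CT^{-\kappa},\qquad \mathbb P_\nu(|L_i(T)-\ell_T|>x)\le Cx^{-\kappa}.$$

Applied to $\nu$, the lemma gives tightness and $f_T(\nu)\to0$. Applied to $\nu^i$, it gives the upper bound in (2.1), and hence

$$\exp(\lambda_i\ell_T)f_T^{\mathcal A}(\nu^i)\le C\gamma_i. \tag{2.5}$$

If $K\eta<\lambda(\nu)$, we may take $\kappa>1$. Then

$$\mathbb E_\nu|L_i(T)-\ell_T|\le C,\qquad |R_T(\nu)-(K-1)\ell_T|\le C. \tag{2.6}$$

**2. Change of measure.** By (1.5), the law of the first $T$ rounds under $\nu^i$ has density $\exp(-\lambda_iL_i^{\mathcal A}(T))$ with respect to its law under $\nu$. The event $\mathcal E=\{N_1^{\mathcal A}(T)>T/2\}$ implies failure on $\nu^i$, and its complement is failure on $\nu$. Therefore

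$$f_T^{\mathcal A}(\nu^i)\ge\mathbb E_\nu\big[\exp(-\lambda_iL_i^{\mathcal A}(T))\mathbf 1_{\mathcal E}\big]. \tag{2.7}$$

Markov's inequality and (2.5) give (2.2).

Now take $\mathcal A$ to be `SGB`. By step 1, there is a fixed $x$ such that $\mathcal E\cap\{L_i(T)\le\ell_T+x\}$ has probability at least $\frac12$ for all large $T$. Then (2.7) gives the lower bound in (2.1). It extends to the remaining horizons because $f_T(\nu^i)>0$. This proves (a).

**3. Expected regret.** Let $W_i(n)=\sum_{k\le n}(\mu_1-Y_{i,k})$, so that $L_i^{\mathcal A}(T)=W_i(N_i^{\mathcal A}(T))$. Under $\nu$, $\exp(-\lambda_iW_i(n))$ is a martingale starting at one. Ville's inequality gives $\mathbb E_\nu[\sup_n(-W_i(n))]\le1/\lambda_i$.

Fix $\ell\ge0$. On $\mathcal E^c$, we bound $(\ell-L_i^{\mathcal A}(T))^+$ by $\ell+\sup_n(-W_i(n))$. On $\mathcal E$, we apply Jensen's inequality to $\exp(\lambda_i(\ell-L_i^{\mathcal A}(T))^+\mathbf 1_{\mathcal E})$ and use (2.7). This yields

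$$\mathbb E_\nu\big[(\ell-L_i^{\mathcal A}(T))^+\big]\le\frac{1+\log\big(1+\exp(\lambda_i\ell)f_T^{\mathcal A}(\nu^i)\big)}{\lambda_i}+\ell f_T^{\mathcal A}(\nu). \tag{2.8}$$

On any instance, Markov's inequality also gives

$$f_T^{\mathcal A}\le\frac{2R_T^{\mathcal A}}{\Delta_{\min}T}. \tag{2.9}$$

Assume $K\eta<\lambda(\nu)$ and put $u=(R_T^{\mathcal A}(\nu)-R_T(\nu))^+$. By (2.6) and (2.9), $\ell_Tf_T^{\mathcal A}(\nu)\le C(1+u)$. Hence (2.5) and (2.8) imply

$$\mathbb E_\nu\big[(\ell_T-L_i^{\mathcal A}(T))^+\big]\le\frac{\log^+(\gamma_i)}{\lambda_i}+C(1+u). \tag{2.10}$$

Inequality (2.3) is immediate if $u>0$. If $u=0$, it follows by summing (2.10) over $i>1$ and using (2.6).

**4. Uniqueness.** We have

$$\sum_{i>1}\mathbb E_\nu|L_i^{\mathcal A}(T)-\ell_T|=R_T^{\mathcal A}(\nu)-(K-1)\ell_T+2\sum_{i>1}\mathbb E_\nu\big[(\ell_T-L_i^{\mathcal A}(T))^+\big].$$

By (2.6) and (2.10), this is bounded by the right-hand side of (2.4). Both algorithms therefore stop the same walk $W_i$ near the level $\ell_T$. Lemma 2.5 below, with $n=N_i^{\mathcal A}(T)$ and $n'=N_i(T)$, bounds the terms $i>1$ in (2.4). The term $i=1$ is at most their sum, since both algorithms make $T$ draws. □

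*Proof of Corollary 2.2.* Here $\lambda(\nu)=2\Delta_{\min}>K\eta$, so Lemma 2.3 gives the regret of `SGB`.

For the lower bound, take $\Delta>\delta$ with $2\Delta$ at most the length of $J$. Give arm 1 the mean $\min J+\Delta$ and every other arm the mean $\min J$. This instance and its conjugates belong to $\mathcal M_\delta$, with $\lambda_i=2\Delta$. We may assume that $\mathcal A$ has regret $O(\log(T))$ on each of them. By (2.9), its failure probabilities are $O(\log(T)/T)$. Then (2.8), with $\ell=\log(T)/(2\Delta)$, gives $R_T^{\mathcal A}\ge\frac{K-1}{2\Delta}\log(T)-O(\log\log(T))$. Let $\Delta\downarrow\delta$. □

### 2.1 Proof of the estimates for SGB

*Proof of Lemma 2.3.* Theorem 4.1 gives $\mathbb P(G>x)\le Cx^{-\kappa}$.

The process $T-N_1(T)-\sum_{t\le T}r_t$ is a martingale with increments bounded by one. On failure, either this martingale or $\sum_{t\le T}r_t$ is at least $T/4$. In the second case $G\ge T/16$ by Cauchy–Schwarz. Azuma's inequality gives

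$$f_T(\nu)\le\exp(-T/32)+\mathbb P(G\ge T/16)\le CT^{-\kappa}.$$

For the realized loss, the update (1.1) implies

$$\frac{\xi_{t,i}}{\eta}+(\mu_1-Y_t)\mathbf 1\{A_t=i\}=(\mu_1-b_t)(\mathbf 1\{A_t=i\}-\pi_{t,i})+\pi_{t,i}(\mu_1-Y_t).$$

Summing gives, for any baseline,

$$L_i(T)=-\frac{\theta_{T+1,i}}{\eta}+\sum_{t\le T}\pi_{t,i}\Delta_t^\pi+M_i(T)+M_i'(T), \tag{2.11}$$

with the martingales

$$M_i(T)=\sum_{t\le T}(\mu_1-b_t)(\mathbf 1\{A_t=i\}-\pi_{t,i}),\qquad M_i'(T)=\sum_{t\le T}\pi_{t,i}(\mu_t^\pi-Y_t).$$

By Theorem 3.1, the difference between the first term of (2.11) and $\ell_T$ has exponential tails, uniformly in $T$. The second term lies in $[0,\Delta_{\max}G]$.

Since $\mu_1-b_t=\Delta_t^\pi-\varepsilon_t$ is bounded, the increment $d_t$ of $M_i+M_i'$ satisfies

$$\mathbb E_t[d_t^2\exp(|d_t|)]\le C\big(\pi_{t,i}(\Delta_t^\pi-\varepsilon_t)^2+\pi_{t,i}^2\big)\le C(r_t^2+\varepsilon_t^4).$$

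By Taylor's bound, $\exp\big(\sum_{t\le T}(\pm d_t-C(r_t^2+\varepsilon_t^4))\big)$ is a supermartingale for each sign. Hence, with probability at least $1-2\exp(-x)$,

$$\sup_T|M_i(T)+M_i'(T)|\le x+C(G+Q).$$

The tail bound on $G$ and Lemma 2.4 finish the proof. □

### 2.2 Supporting results

**Lemma 2.4** (Error of the baseline)**.** *For $\nu\in\mathcal M$ and the baseline (1.4), all moments of $Q$ are finite.*

*Proof.* Let $\zeta_t=(\hat\mu_{t,A_t}-\mu_{A_t})^4$. Jensen's inequality gives $\varepsilon_t^4\le\mathbb E_t[\zeta_t]$. If $\bar\mu_{j,n}$ denotes the estimate of $\mu_j$ after $n$ draws, then

$$\sum_t\zeta_t\le\sum_{j=1}^K\sum_{n\ge0}(\bar\mu_{j,n}-\mu_j)^4.$$

For $k\ge1$, each summand has $L^k$ norm at most $C_k(n+1)^{-2}$ by the Marcinkiewicz–Zygmund inequality. Thus $\sum_t\zeta_t\in L^k$. We conclude with the dual form of Doob's inequality, $\|\sum_t\mathbb E_t[\zeta_t]\|_k\le C_k\|\sum_t\zeta_t\|_k$ for nonnegative $\zeta_t$ (Burkholder, 1973). □

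**Lemma 2.5** (Visits near a level)**.** *Let $\nu\in\mathcal M$ and $i>1$. For every real $\ell$, there is a random variable $Z_\ell\ge0$ such that, for all $n,n'\ge0$,*

$$|n-n'|\le\frac4{\Delta_i}\big(1+|W_i(n)-\ell|+|W_i(n')-\ell|\big)+Z_\ell.$$

*Moreover, $\sup_\ell\mathbb E[Z_\ell]<\infty$.*

*Proof.* For an integer $j\ge1$, let $d_j$ be the diameter of $\{n:|W_i(n)-\ell|\le j\}$, or zero if this set is empty. Apply the strong Markov property at its first element. For $k\ge4j/\Delta_i$, Chernoff's bound gives

$$\mathbb P(d_j\ge k)\le\sum_{n\ge k}\mathbb P(W_i(n)\le n\Delta_i/2)\le C\exp(-ck).$$

Hence $Z_\ell=\sum_j(d_j-4j/\Delta_i)^+$ has bounded expectation. For given $n,n'$, take the smallest $j$ whose set contains both. □

## 3 A bounded remainder for the post-convergence term

In this section, rewards and baselines may depend on the past. We assume only (1.3).

**Theorem 3.1** (Centered logits)**.** *Let $w=e_1-\frac1K\mathbf 1$. For every $\eta>0$, there are $c,C>0$, depending only on $K,\eta,M_0,\Delta_{\min},\Delta_{\max}$, such that*

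$$\mathbb P\big(\|\theta_T-w\log(T)\|>x\big)\le C\exp(-cx)\qquad(T\ge1,\ x\ge0).$$

*In particular, $P_T=\frac{K-1}{K\eta}\log(T)+O(1)$.*

We first show that the policy stays near $e_1$ after a time with a polynomial tail. In that region, the centered logits have a restoring drift.

### 3.1 A potential for all learning rates

Up to an affine map, the subset potential of Jia and Ouyang (2026) is the product $\prod_{i>1}(1+C\pi_{t,i}/\pi_{t,1})$. To prove almost sure convergence of their diffusion, they use small powers of the individual ratios. We combine these two ideas. For $a\in(0,1]$, define

$$g(x)=\begin{cases}\exp(ax)/a,&x\le0,\\ 1/a+x,&x\ge0,\end{cases}\qquad \Phi_t=\sum_{i>1}g\big(\theta_{t,i}-\theta_{t,1}-\log(a)\big).$$

The gradient $v_t$ of $\Phi_t$ with respect to $\theta_t$ has coordinates

$$v_{t,i}=\min\Big\{1,\Big(\frac{\pi_{t,i}}{a\pi_{t,1}}\Big)^a\Big\}\quad(i>1),\qquad v_{t,1}=-m_t,\qquad m_t:=\sum_{i>1}v_{t,i}.$$

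Since $\pi_{t,i}\le v_{t,i}\le1$, we have $r_t\le m_t\le K-1$. The inequalities $\log(1+\exp(x))\le g(x)\le\min\{\exp(ax)/a,\ 1/a+x^+\}$ give

$$0\le\Phi_t-\sum_{i>1}(\theta_{t,i}-\theta_{t,1})^+\le C_a,\qquad \Phi_t\le C_a\Big(\frac{r_t}{\pi_{t,1}}\Big)^a, \tag{3.1}$$

$$\max\{-\log(\pi_{t,1}),\,-K\theta_{t,1}\}\le\Phi_t\le-K\log(\pi_{t,1})+C_a. \tag{3.2}$$

In particular, changing $a$ changes $\Phi_t$ by a bounded amount.

**Lemma 3.2** (Global drift)**.** *There are $a_0,p,c>0$ such that, for all $a\le a_0$,*

$$\mathbb E_t[\exp(p\Phi_{t+1})]\le\exp(p\Phi_t)\,(1-c\,m_t\pi_{t,1}r_t). \tag{3.3}$$

*Consequently, $\mathbb E\sum_tm_t\pi_{t,1}r_t<\infty$.*

*Proof.* We omit the index $t$. Constants in this proof do not depend on $a$. Write $D=\Phi_{t+1}-\Phi_t=v^\top\xi+\rho$. Since $g$ is convex and $0\le g'\le1$, we have $\rho\ge0$, and both $\rho$ and $|D|$ are at most $2K\eta|X|$.

**The remainder.** Treating $x\le0$ and $x\ge0$ separately shows that

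$$g''(x+u)\le a\,g'(x)\min\{1,\exp(-x)\}\exp(|u|)$$

whenever $x+u\ne0$. Taylor's formula therefore gives

$$\rho\le a\exp(2\eta|X|)\sum_{i>1}v_i\min\{1,\pi_1/\pi_i\}(\xi_i-\xi_1)^2.$$

Now $(e_i-e_1)^\top\mathsf C(e_i-e_1)\le\min\{\pi_1+\pi_i,4r\}$. After multiplication by $\min\{1,\pi_1/\pi_i\}$, this is at most $\min\{2\pi_1,4r\}\le8\pi_1r$. By (1.7),

$$\mathbb E_t[\rho\exp(q|X|)]\le C_q\,a\,m\pi_1r \tag{3.4}$$

for $q<\eta$. It holds for all $q$ when (1.7) does.

**The linear term.** If $j,k>1$ and $v_j\ne v_k$, one of these two arms has probability less than $a\pi_1$. Also $|v_j-v_k|\le\min\{1,m\}$. Thus

$$\sum_{1<j<k}\pi_j\pi_k|v_j-v_k|\le Ka\,m\pi_1r.$$

Separating the pairs containing arm 1 in (1.6), we obtain

$$v^\top\mathsf C\mu\le-(\Delta_{\min}-Ka\Delta_{\max})\,m\pi_1r,\qquad v^\top\mathsf Cv\le5K\,m\pi_1r.$$

**Resulting bound.** Use $D^2\le2(v^\top\xi)^2+4K\eta|X|\rho$. For small enough $a_0$ and all $a\le a_0$, the preceding estimates give

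$$\mathbb E_t[D]\le-\tfrac12\eta\Delta_{\min}\,m\pi_1r,\qquad \mathbb E_t[D^2\exp(q|X|)]\le C_q\,m\pi_1r, \tag{3.5}$$

for the same values of $q$ as in (3.4). Taylor's bound gives (3.3) for small $p\le1/(4K)$. The last assertion follows from (1.8). □

**Lemma 3.3** (Time to concentrate)**.** *For each $r_0>0$, there are $c,C>0$ such that $\mathbb P(\sup_{t\ge n}r_t>r_0)\le Cn^{-c}$ for all $n\ge1$.*

*Proof.* Take $a=a_0$ and consider the nonnegative supermartingale $U_t=\exp(p\Phi_t)-1$. Define $s\ge1$ by $s^{1+1/p+2/a}=n$, and let $\sigma$ be the first round with $U_t\notin[1/s,s]$.

Before $\sigma$, (3.2) gives $\pi_{t,1}\ge(2s)^{-1/p}$. By (3.1), $U_t\le Cr_t^a$ whenever $r_t\le\frac12$, so we also have $r_t\ge cs^{-1/a}$. Since $m_t\ge r_t$, the decrease in (3.3) is at least $cs/n$ before $\sigma$. Thus (1.8) gives $\mathbb P(\sigma>n)\le C/s$.

The probability of leaving the interval above $s$ is at most $U_1/s$. Finally, $r_t>r_0$ implies $U_t\ge p\Phi_t\ge pr_0$. After leaving the interval below $1/s$, this ever happens with probability at most $1/(spr_0)$. □

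### 3.2 Proof of the bound on the centered logits

*Proof of Theorem 3.1.* Put $z_t=\theta_t-w\log(t)$ and $\varphi_t=\sqrt{1+\|z_t\|^2}$. Let $H_t=\exp(p'\varphi_t)$, where $p'\le1/(2K)$ is chosen below. At a fixed round, write

$$d=z_{t+1}-z_t,\qquad y_i=z_{t,i}-z_{t,1}=\log\Big(\frac{t\pi_{t,i}}{\pi_{t,1}}\Big),\qquad S=\sum_{i>1}|y_i|(1+\exp(y_i)).$$

The coordinates of $z_t$ and of $d$ sum to zero. Hence $z_t^\top d=\sum_{i>1}y_id_i$ and $\varphi_t-1\le\|z_t\|\le S$. We also have $|y_i|\le2\varphi_t$ and $\|d\|\le1+2\eta|X_t|$.

**Second moments.** We have $\operatorname{tr}(\mathsf C_t)\le2r_t$, $z_t^\top\mathsf C_tz_t\le\sum_{i>1}\pi_{t,i}y_i^2$, and $t\pi_{t,i}\le\exp(y_i)$. Therefore (1.7) gives

$$t\,\mathbb E_t[\|d\|^2\exp(\eta|X_t|)]\le C\Big(1+\sum_{i>1}\exp(y_i)\Big),\qquad t\,\mathbb E_t[(z_t^\top d)^2\exp(\eta|X_t|)]\le C\varphi_tS. \tag{3.6}$$

The increment $D'=\varphi_{t+1}-\varphi_t$ equals $(2z_t^\top d+\|d\|^2)/(\varphi_{t+1}+\varphi_t)$, and $|D'|\le\|d\|$. Since $(1+\|d\|^2)\exp(p'\|d\|)\le C\exp(\eta|X_t|)$, it follows that

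$$t\,\mathbb E_t[D'^2\exp(p'|D'|)]\le\frac{C(1+S)}{\varphi_t}, \tag{3.7}$$

with $C$ independent of $p'$.

**Restoring drift.** Suppose that $r_t\le r_0:=\Delta_{\min}/(2\Delta_{\max})$. For $i>1$,

$$t\,\mathbb E_t[d_i]=\frac tK\log\Big(1+\frac1t\Big)-\eta\pi_{t,1}(\Delta_i-\Delta_t^\pi)\exp(y_i).$$

The first term lies in $[\frac1{2K},\frac1K]$, and $\eta\pi_{t,1}(\Delta_i-\Delta_t^\pi)$ lies in $[\eta\Delta_{\min}/4,\eta\Delta_{\max}]$. For any fixed $C_1$, considering large positive and large negative $y_i$ gives

$$t\,y_i\mathbb E_t[d_i]+C_1\exp(y_i)\le C-c|y_i|(1+\exp(y_i)).$$

Concavity of the square root gives $D'\le(z_t^\top d+\|d\|^2/2)/\varphi_t$. With (3.6), we obtain $t\,\mathbb E_t[D']\le(C-cS)/\varphi_t$.

Now combine this with (3.7) in Taylor's bound, and fix $p'$ small enough. Since $S\ge\varphi_t-1$, we get $t(\mathbb E_t[H_{t+1}]-H_t)\le H_t(C/\varphi_t-c)$. The right-hand side is at most $-cH_t/2$ outside a bounded range of $\varphi_t$. Hence there are $c_2\in(0,1)$ and $C_2$ such that

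$$\mathbb E_t[H_{t+1}]\le\Big(1-\frac{c_2}t\Big)H_t+\frac{C_2}t\qquad\text{on }\{r_t\le r_0\}. \tag{3.8}$$

**A rough bound.** As in Jia and Ouyang (2026), Taylor's bound shows that the drift of $\exp(-\theta_{t,i})$ is at most $C\pi_{t,i}\exp(-\theta_{t,i})\le C$, for every arm $i$. Thus $\mathbb E[\exp(-\theta_{n,i})]\le Cn$. Since $\|\theta_n\|\le2K\max_i(-\theta_{n,i})$ and $\|w\|\le1$, it follows that $\mathbb E[H_n]\le Cn^2$.

**Combining the estimates.** For $n\le T$, iterating (3.8) gives

$$\mathbb E\big[H_T\mathbf 1\{r_t\le r_0\text{ for }n\le t<T\}\big]\le\max\{\mathbb E[H_n],C_2/c_2\}\le Cn^2.$$

Lemma 3.3 and Markov's inequality yield

$$\mathbb P(\varphi_T>x)\le Cn^{-c}+Cn^2\exp(-p'x).$$

This also holds for $n>T$, by the rough bound. Choose $n=\lceil\exp(p'x/4)\rceil$. The assertion on $P_T$ follows from (1.2). □

## 4 A sharp tail bound for the failure term

Throughout this section, $\nu\in\mathcal M$ and the baseline is (1.4). We write $\lambda=\lambda(\nu)$ and $\kappa=\kappa(\nu)$.

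**Theorem 4.1** (Tail of the failure regret)**.** *For every $\eta>0$ and $x\ge1$, we have $\mathbb P(G>x)\le Cx^{-\kappa}$. If $\kappa=\infty$, the bound holds with any finite exponent.*

Any unbounded extra factor here would leave an unbounded error in (2.3). The difficulty is that $\exp(s\Phi_t)$ has a useful negative drift only for $s<\kappa$. We will take $s$ slightly above $\kappa$ and control the positive drift by an occupation estimate.

### 4.1 One-step estimates

**Lemma 4.2** (Drift when the best arm is rare)**.** *Fix $\bar s<\infty$ and let $D_t=\Phi_{t+1}-\Phi_t$. There is a constant $C$, independent of $a\le a_0$, such that for all $s\in[0,\bar s]$,*

$$\mathbb E_t[\exp(-s\xi_{t,1})]\le1+\pi_{t,1}\big(\chi(s\eta)-1\big)+C\pi_{t,1}^{1/4}(\pi_{t,1}+\varepsilon_t^4), \tag{4.1}$$

$$\mathbb E_t[\exp(sD_t)]\le1+\pi_{t,1}\big(\chi(s\eta(m_t+1))-1+Ca\big)+C\pi_{t,1}^{1/4}(\pi_{t,1}+\varepsilon_t^4), \tag{4.2}$$

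$$\mathbb E_t[\exp(-s\xi_{t,1})]\le1+C\pi_{t,1}r_t,\qquad \mathbb E_t[\exp(sD_t)]\le1+Cm_t\pi_{t,1}r_t. \tag{4.3}$$

*Proof.* We omit the index $t$ and put $u=s\eta$. The update gives

$$\exp(-s\xi_1)=\exp(u\pi_1X)+\mathbf 1\{A=1\}\exp(u\pi_1X)\big(\exp(-uX)-1\big).$$

We have $\mathbb E_t[X]=-\varepsilon$, and every conditional exponential moment of $X$ is bounded. Expanding $\exp(u\pi_1X)$ yields

$$\mathbb E_t[\exp(-s\xi_1)]\le1-u\pi_1\varepsilon+\pi_1\big(\mathbb E_t[\exp(-uX)\mid A=1]-1\big)+C\pi_1^2.$$

Since $\Delta^\pi\ge(1-\pi_1)\Delta_{\min}$ and $\varepsilon$ is bounded,

$$\mathbb E_t[\exp(-uX)\mid A=1]=\chi(u)\exp\big(u(\varepsilon+\Delta_{\min}-\Delta^\pi)\big)\le\chi(u)+C(|\varepsilon|+\pi_1).$$

Young's inequality gives $\pi_1|\varepsilon|\le\pi_1^{1/4}(\pi_1+\varepsilon^4)$, which proves (4.1).

The coordinates of $\xi$ sum to zero, so

$$D=-(m+1)\xi_1+\rho',\qquad \rho'=\rho-\sum_{i>1}(1-v_i)\xi_i.$$

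A term of this sum is nonzero only if $\pi_i<a\pi_1$. Also $\mathbb E_t[|\xi_i|\exp(q|X|)]\le C_q\pi_i$. Together with (3.4), this gives $\mathbb E_t[|\rho'|\exp(q|X|)]\le C_qa\pi_1$ for every $q$. By the mean value theorem,

$$\exp(sD)\le\exp(-s(m+1)\xi_1)+s|\rho'|\exp(2K\eta\bar s|X|).$$

Applying (4.1) with $s(m+1)\le K\bar s$ proves (4.2). Finally, (4.3) follows from Taylor's bound, (1.7), (3.5) and $\mathbb E_t[\xi_1]\ge0$. □

We now combine these estimates into one drift inequality. Put $\omega=1/(4K)$, so that $\pi_{t,1}^{1/4}\le C_a\exp(-\omega\Phi_t)$ by (3.2).

Let $s>0$ and $\bar m\ge0$ satisfy $s\eta(\bar m+1)<\lambda$. Then $\chi(s\eta(m+1))-1$ is negative and bounded away from zero for $m\in[0,\bar m]$. Choose $a$ small enough, and then any large enough $k_0$. Using (4.2) when $\Phi_t\ge k_0$ and (4.3) otherwise, we obtain

$$\begin{aligned}\mathbb E_t[\exp(s\Phi_{t+1})]-\exp(s\Phi_t)\le{}&\pi_{t,1}\exp(s\Phi_t)\mathbf 1\{\Phi_t\ge k_0\}\big(C\,\mathbf 1\{m_t>\bar m\}-c\big)\\&+C\exp((s-\omega)\Phi_t)\,\varepsilon_t^4+Cm_t\pi_{t,1}r_t.\end{aligned} \tag{4.4}$$

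By Lemma 3.2, the sum over $t$ of the last term has finite expectation.

### 4.2 Proof of the tail bound

*Proof of Theorem 4.1.* Let $\Phi^*=\sup_t\Phi_t$. By (3.1), the bounds (4.5), (4.6) and (4.8) below hold for every $a$ once they hold for one. We may therefore choose $a$ anew in each step.

**1. Exponents below $\kappa$.** Let $s_*=\sup\{s\ge0:\mathbb E[\exp(s\Phi^*)]<\infty\}$. By Hölder's inequality and Lemma 2.4, for $s<s_*+\omega$,

$$\mathbb E\sum_t\exp((s-\omega)\Phi_t)\varepsilon_t^4\le\mathbb E\big[Q\exp((s-\omega)^+\Phi^*)\big]<\infty. \tag{4.5}$$

Suppose that $s_*<\kappa$, and choose $s_*<s<\min\{\kappa,s_*+\omega\}$. We can take $\bar m=K-1$ in (4.4), so that $\mathbf 1\{m_t>\bar m\}=0$. Then (1.8) gives $\mathbb P(\Phi^*>k)\le C\exp(-sk)$, contradicting the definition of $s_*$. Hence $s_*\ge\kappa$. If $\kappa=\infty$, we go directly to step 4.

For $0<s<\kappa$, the same application of (1.8) bounds the sum of the negative terms in (4.4). When $\Phi_t<k_0$ and $\pi_{t,1}\le\frac12$, we have $\pi_{t,1}\exp(s\Phi_t)\le Cm_t\pi_{t,1}r_t$. Consequently,

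$$\mathbb E\sum_t\pi_{t,1}\exp(s\Phi_t)\mathbf 1\{\pi_{t,1}\le\tfrac12\}<\infty\qquad\text{for all }s<\kappa. \tag{4.6}$$

**2. An occupation estimate at exponent $\kappa$.** Consider the $\kappa$th power of Jia and Ouyang's potential for the full set of suboptimal arms,

$$V_t=\prod_{i>1}\Big(\frac{\pi_{t,i}}{\pi_{t,1}}\Big)^\kappa=\exp(-K\kappa\theta_{t,1})\le\exp(\kappa\Phi_t).$$

Take $a\le\min\{a_0,\kappa\}$. When $\pi_{t,1}\le\frac12$, we use (4.1) and $\chi(K\kappa\eta)=1$. When $\pi_{t,1}>\frac12$, we use (4.3) and $V_t\le(\pi_{t,2}/\pi_{t,1})^a\le m_t$. This gives $\mathbb E_t[V_{t+1}]\le V_t+\beta_t$, where

$$\beta_t=C\exp((\kappa-\omega)\Phi_t)\big(\pi_{t,1}\mathbf 1\{\pi_{t,1}\le\tfrac12\}+\varepsilon_t^4\big)+Cm_t\pi_{t,1}r_t.$$

By (4.5), (4.6) and Lemma 3.2, $\mathbb E\sum_t\beta_t<\infty$.

Fix an integer $n\ge1$. Let $x=\exp(n)$ and $\psi(u)=xu/(x+u)$ for $u\ge0$. Then $0\le\psi'\le1$ and

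$$\psi(u')=\psi(u)+\psi'(u)(u'-u)-\frac{x^2(u'-u)^2}{(x+u)^2(x+u')}.$$

If $\exp(n-1)\le u\le x$ and $|\log(u'/u)|\ge h>0$, the subtracted fraction is at least $c_hx$.

Because $\lambda$ is finite, $\nu_1$ is not a point mass. There is therefore $c_0>0$ with $\nu_1(\{y:|y-b|\ge c_0\})\ge c_0$ for every real $b$. If $V_t\ge1$, then $\theta_{t,1}\le0$ and so $\pi_{t,1}\le\frac12$. In that case, $|\log(V_{t+1}/V_t)|\ge\lambda c_0/2$ with conditional probability at least $c_0\pi_{t,1}$. Hence

$$\mathbb E_t[\psi(V_{t+1})]\le\psi(V_t)+\beta_t-cx\,\pi_{t,1}\mathbf 1\{n-1\le\log(V_t)\le n\}.$$

Since $\psi(V_1)\le1$, inequality (1.8) gives, with $C$ independent of $n$,

$$\mathbb E\sum_t\pi_{t,1}\mathbf 1\{n-1\le\log(V_t)\le n\}\le C\exp(-n). \tag{4.7}$$

**3. The maximum of the potential.** Choose $s\in(\kappa,\kappa+\omega)$ with $s(K-\frac12)<K\kappa$. We may then use (4.4) with $\bar m=K-\frac32$.

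If $m_t>\bar m$, then $v_{t,i}>\frac12$ for every $i>1$. All the differences $\theta_{t,i}-\theta_{t,1}$ are then bounded below, and (3.1) gives $\Phi_t\le-K\theta_{t,1}+C$. For large enough $k_0$, the first term on the right of (4.4) is thus at most

$$C\pi_{t,1}V_t^{s/\kappa}\mathbf 1\{V_t\ge1\}.$$

Fix $k\ge1$ and let $\sigma$ be the first round with $\Phi_t>k$. Before $\sigma$, we have $\log(V_t)\le\kappa k$. By (1.8), (4.5) and (4.7),

$$\exp(sk)\,\mathbb P(\sigma<\infty)\le C+C\sum_{n=1}^{\lceil\kappa k\rceil}\exp\big(n(s/\kappa-1)\big)\le C\exp((s-\kappa)k).$$

After adjusting the constant, we conclude that

$$\mathbb P(\Phi^*\ge k)\le C\exp(-\kappa k)\qquad(k\ge0). \tag{4.8}$$

**4. From the potential to the failure regret.** If $\kappa(\nu)=\infty$, let $\kappa$ now denote any positive finite exponent. Then (4.8) holds by step 1.

For an integer $k\ge0$, put $\alpha_t=r_t^2\mathbf 1\{k\le\Phi_t<k+1\}$ and $G_k=\sum_t\alpha_t$. In this band, (3.2) and $m_t\ge r_t$ give

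$$\exp(p\Phi_t)\,m_t\pi_{t,1}r_t\ge\exp(pk-k-1)\,r_t^2.$$

Sum (3.3) from the first visit to the band at or after round $t$. At that visit, $\exp(p\Phi)\le\exp(p(k+1))$. We obtain

$$\mathbb E_t\sum_{u\ge t}\alpha_u\le C\exp(k),\qquad \mathbb E[G_k]\le C\exp(k)\,\mathbb P(\Phi^*\ge k).$$

We apply Khasminskii's moment argument. Fix an integer $n>\kappa$. Bound $G_k^n$ by $n!\sum_{t_1\le\dots\le t_n}\alpha_{t_1}\cdots\alpha_{t_n}$ and condition successively, starting from the last factor. With (4.8), this gives

$$\mathbb E[G_k^n]\le n!\,(C\exp(k))^{n-1}\mathbb E[G_k]\le C\exp((n-\kappa)k).$$

By Minkowski's inequality, $\mathbb E[(\sum_{k<j}G_k)^n]\le C\exp((n-\kappa)j)$ for every integer $j\ge1$. On $\{\Phi^*<j\}$, this sum equals $G$. Markov's inequality and (4.8) give $\mathbb P(G>\exp(j))\le C\exp(-\kappa j)$, which proves the theorem. □

## 5 Other baselines

By Theorem 3.1, the post-convergence term is the same for all baselines, up to a constant. This is not true of the failure probability. We first give a necessary condition for the upper bound in (2.1).

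**Proposition 5.1** (The baseline must learn the best mean)**.** *Let $\nu\in\mathcal M$ have a conjugate $\nu^i$. Run* `SGB` *with a bounded baseline computed from past observations, and assume that $\sup_TB_T<\infty$ on $\nu$. If $f_T(\nu^i)=O(T^{-\lambda_i/(K\eta)})$, then under $\nu$,*

$$\sum_t\pi_{t,i}(b_t-\mu_1)^2<\infty\qquad\text{almost surely}.$$

*This excludes every constant baseline other than $\mu_1$.*

*Proof.* The assumption on $B_T$ gives $\mathbb E[G]<\infty$, so $M_i'$ is bounded in $L^2$. By (2.11) and Theorem 3.1, $L_i(T)-\ell_T-M_i(T)$ is bounded in $L^1$.

Since $R_T=O(\log(T))$, inequalities (2.8) and (2.9) show that $\mathbb E[(\ell_T-L_i(T))^+]$ is bounded. The negative part of $M_i(T)$ is therefore bounded in $L^1$, and $M_i$ converges almost surely. A convergent martingale with bounded increments has finite predictable quadratic variation (Williams, 1991, Section 12.13). Here this variation is $\sum_t\pi_{t,i}(1-\pi_{t,i})(b_t-\mu_1)^2$, and $\pi_{t,i}\to0$ by Lemma 3.3.

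For the last assertion, the drift and conditional variance of $\theta_{t,i}$ are $O(\pi_{t,i})$. Thus $\theta_{t,i}$ converges on $\{\sum_t\pi_{t,i}<\infty\}$. By Theorem 3.1, this event has probability zero. □

The usual running average of all rewards (Sutton and Barto, 2018, Section 2.8) converges to $\mu_1$. However, it reacts too slowly when a suboptimal arm takes over late.

**Proposition 5.2** (Running average)**.** *Let $K=2$, $b_1=0$ and $b_t=\frac1{t-1}\sum_{s<t}Y_s$ for $t\ge2$. For every $\eta>0$, there are a finite $\kappa_0$ and instances with rewards in $[0,1]$ on which $\kappa(\nu)$ is finite and arbitrarily large, but $f_T(\nu)\ge T^{-\kappa_0}$ for all large $T$.*

*Proof.* Let arm 2 be Bernoulli with mean $\frac12$. For $0<\tau\le\frac1{10}$, let arm 1 take the values $0,\frac35,1$ with probabilities $\tau,\frac{1-5\tau}2,\frac{1+3\tau}2$. Its mean is $\frac45$. The root $\lambda(\nu)$ is finite and tends to infinity as $\tau\downarrow0$. The constants below do not depend on $\tau$.

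Put $x_t=\theta_{t,2}-\theta_{t,1}$. Drawing arm 2 changes $x_t$ by $2\eta X_t\pi_{t,1}$, and drawing arm 1 changes it by $-2\eta X_t\pi_{t,2}$.

**One stage.** Let $h_0=\min\{1,\eta/40\}/(6\eta)$ and $0<h\le h_0$. At the start of a stage, put $q=\exp(-|x_t|)$ and call the less likely arm *rare*. During the next $\lfloor h/q\rfloor$ rounds, as long as the rare arm is not drawn, $x_t$ moves by at most $\min\{1,\eta/40\}$ and the rare arm's probability stays in $[q/6,3q]$.

The stage ends at the first draw of the rare arm. It *succeeds* if this happens within $\lfloor h/q\rfloor+1$ rounds, with reward $1$ if the rare arm is 2 and reward $\frac35$ if it is 1. This has probability at least $c_h=(1-\exp(-h/6))/4$.

At that draw, the other arm has probability at least $\frac14$. If the baseline lies in $[0.7,0.9]$, a successful draw raises $x_t$ by at least $\eta/20$. The whole stage then raises it by at least $\eta/40$.

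**A late failure.** Let $n=\lfloor T/4\rfloor$. Lemma 3.3 and the martingale law of large numbers give $b_t\to\frac45$. Together with Theorem 3.1, this shows that for large $T$, with probability at least $\frac12$,

$$x_n\ge-\log(T)-C,\qquad |b_n-\tfrac45|\le\tfrac1{20}.$$

On this event, the baseline stays in $[0.7,0.9]$ for the next $n/20$ rounds.

Starting at round $n$, run stages until $x_t\ge\log(T/h_0)$. While they succeed and the baseline stays in this interval, their starting points increase by at least $\eta/40$. There are thus at most $C\log(T)$ stages, of total length at most $C\log(T)+ChT$, with $C$ independent of $h$. Fix $h$ so that this length is below $n/20$ for large $T$. The baseline condition then holds throughout.

After the last stage, $q\le h_0/T$. The one-stage estimate with $h_0$ shows that arm 1 is not drawn in the next $T$ rounds with probability at least $1-3h_0\ge\frac12$. In that case $N_1(T)\le T/2$. Hence $f_T(\nu)\ge\frac14c_h^{\,C\log(T)}$. □

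## References

Dorian Baudry. Improved regret for Stochastic Gradient Bandits. Research note, version 1, 16 November 2026. URL https://dbaudry.github.io/research-notes/sgb-regret/.

Dorian Baudry, Emmeran Johnson, Simon Vary, Ciara Pike-Burke, and Patrick Rebeschini. Does stochastic gradient really succeed for bandits? In *Advances in Neural Information Processing Systems*, 2025.

Donald L. Burkholder. Distribution function inequalities for martingales. *The Annals of Probability*, 1(1):19–42, 1973.

Wesley Chung, Valentin Thomas, Marlos C. Machado, and Nicolas Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. In *International Conference on Machine Learning*, 2021.

Lin Fan and Peter W. Glynn. The fragility of optimized bandit algorithms. *arXiv preprint arXiv:2109.13595*, 2021.

Aurélien Garivier, Emilie Kaufmann, and Tor Lattimore. On explore-then-commit strategies. In *Advances in Neural Information Processing Systems*, 2016.

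Yanwei Jia and Du Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. *arXiv preprint arXiv:2607.29593*, 2026.

Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

Tor Lattimore. A diffusion analysis of policy gradient for stochastic bandits. *arXiv preprint arXiv:2603.10219*, 2026.

Jincheng Mei, Wesley Chung, Valentin Thomas, Bo Dai, Csaba Szepesvári, and Dale Schuurmans. The role of baselines in policy gradient optimization. In *Advances in Neural Information Processing Systems*, 2022.

Jincheng Mei, Bo Dai, Alekh Agarwal, Sharan Vaswani, Anant Raj, Csaba Szepesvári, and Dale Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *Advances in Neural Information Processing Systems*, 2024.

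David Simchi-Levi, Zeyu Zheng, and Feng Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. *arXiv preprint arXiv:2304.04341*, 2023.

Richard S. Sutton and Andrew G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, second edition, 2018.

Abraham Wald and Jacob Wolfowitz. Optimum character of the sequential probability ratio test. *The Annals of Mathematical Statistics*, 19(3):326–339, 1948.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

Zixin Zhong, Wang Chi Cheung, and Vincent Y. F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *arXiv preprint arXiv:2110.08627*, 2021.
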